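# Bounded-Error Nonlinear Information Diffusion Under Collective Detectability: An Exact Characterization for Bi-Lipschitz Dynamics and Lipschitz Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonlinear sensor networks in which every node runs a Bayes filter, samples at its own rate, and once per tick replaces its posterior by a weighted geometric mean of those in its neighbourhood. This is the density form of information-matrix diffusion. The dynamics are assumed globally bi-Lipschitz, the sensors globally Lipschitz, the Gaussian tuning covariances bounded above and below, and the nonzero fusion weights bounded below. The graph may be directed and time-varying. We prove that the error obeys an exponential bound, up to an additive constant and for all initial errors and noise sequences, if and only if the model satisfies a multi-hop collective-detectability inequality. The same inequality is necessary for any deterministic distributed estimator, whatever its message size. No small-nonlinearity or mixing condition is needed, and the plant may be unstable. The bound also covers the posterior covariance. A sigma-point version retains it with a fixed number of points, exponential in the state dimension, when nodes know their neighbours' sensor maps and bounds on the model constants. Explicit examples show that the bound fails for the distributed unscented Kalman filter, for the arithmetic diffusion mean, for every other power mean of densities, and for non-invertible dynamics.

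*Keywords:* nonlinear filtering, distributed filtering, sensor networks, Kullback–Leibler average, multi-rate systems, detectability

## 1. Introduction

A sensor network often monitors a process that none of its nodes can observe alone. Relaying every sample to every node solves the problem in principle, but each node must then carry the data and the sensor models of the whole network. Information diffusion avoids this. Each node filters locally and averages its information with that of its neighbours. For general densities this average is the normalized geometric mean, also called the Kullback–Leibler average (Mahler, 2000; Battistelli and Chisci, 2014).

For linear systems, one such exchange per sample gives bounded errors under collective observability (Battistelli and Chisci, 2014). Later work covers time-varying models (He et al., 2018), steady states (Qian et al., 2022), and general graphs (Hu et al., 2025). Nonlinear guarantees are much narrower. The consensus extended Kalman filter is locally stable (Battistelli and Chisci, 2016). Distributed observers and moving-horizon estimators need additional structure or design conditions (Farina et al., 2012; Wu and Allgöwer, 2016). For full densities, Bandyopadhyay and Chung (2018) require slowly varying likelihoods. Kayaalp et al. (2022) bound the gap to the centralized filter for finite-state signals with a contracting transition kernel. For a centralized estimator, by contrast, robust estimation is characterized by incremental input/output-to-state stability, or i-IOSS (Sontag and Wang, 1997; Allan and Rawlings, 2021; Knüfer and Müller, 2023).

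The starting point of this paper is the multi-rate distributed unscented Kalman filter (UKF) of Abooshahab and Hovd (2026). They derive covariance bounds from collective detectability and ask which fusion rules admit error bounds. Their detectability condition is imposed on each one-hop neighbourhood and on the linearizations computed during the run. Their error theorem also needs a coherence condition, which makes the linearization discrepancies uniformly small. To our knowledge, no previous result gives a global error bound for nonlinear information diffusion from detectability of the model itself.

This paper gives such a result for bi-Lipschitz dynamics and Lipschitz sensors, with uniform bounds on the tuning and the weights. There are three contributions. First, one-hop diffusion of densities has a robust exponential error bound exactly when a multi-hop detectability inequality holds, and hence exactly when any distributed estimator has one (Theorem 1). The filter does not need to know the detectability constants. Second, a sigma-point filter with fixed memory and message size has the same guarantee (Theorem 2). It uses exponentially many points in the state dimension, the neighbours' sensor maps, and a tuning that depends on the model constants. Third, the limits of the result are identified (Proposition 1). In particular, the arithmetic diffusion mean can diverge under collective detectability, which answers a question in Abooshahab and Hovd (2026, Remark 4).

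The main difficulty is that a fused density is not a conditional law, so Bayesian optimality says nothing about its error. The proof compares each log-density with a storage function built from the samples that reach the node. Pairing an estimator's cost with an i-IOSS storage function is an idea of Allan and Rawlings (2021). Here Gaussian prediction lets part of the curvature of this comparison be exchanged for a strict contraction of its offset. Detectability then restores the curvature.

Section 2 states the problem, and Section 3 describes the density filter. Section 4 introduces the detectability notion and the sigma-point filter. The guarantees are stated in Section 5 and compared in Section 6. Section 7 works out the counterexamples, Section 8 concludes, and Appendix A proves the theorems.

***Mathematical Notation***: The state dimension is $n_x$, $\|\cdot\|$ is the Euclidean norm, and $\|x\|_A^2=x^{\mathsf T}Ax$. The symbols $\preceq$ and $\mathsf E$ denote the Loewner order and expectation. The Gaussian density with mean $m$ and covariance $P$ is $\varphi(\cdot;m,P)$.

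## 2. Problem Formulation

A finite set $\mathcal N$ of nodes operates on a base grid that contains all sampling instants. For ticks $n\in\mathbb Z$, the model is

$$x_{n+1}=f_n(x_n)+w_n,\qquad y_{l,n}=h_{l,n}(x_n)+v_{l,n}.\tag{1}$$

Measurements are scaled to have identity nominal noise covariance. When node $l$ does not sample, $h_{l,n}$ and $v_{l,n}$ are zero.

At tick $n$, node $l$ hears a set $\mathcal N_l(n)$ that contains $l$. It uses weights $c_{j,l}(n)$ that are positive for $j\in\mathcal N_l(n)$, zero otherwise, and sum to one over $j$. With $C_n=[c_{j,l}(n)]$ and $k\le n$, put

$$\pi_{j,l}(k,n)=[C_kC_{k+1}\cdots C_n]_{j,l},\qquad \mathcal R_l(k,n)=\{j:\pi_{j,l}(k,n)>0\}.\tag{2}$$

Thus $\mathcal R_l(k,n)$ contains the nodes whose sample at tick $k$ can reach node $l$ by the end of tick $n$.

Estimation starts at a tick $n_0$ from initial estimates $m_{l,n_0}$. Write

$$e_0=\max_l\|m_{l,n_0}-x_{n_0}\|,\qquad \nu_n=\|w_n\|^2+\max_l\|v_{l,n}\|^2 .$$

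**Definition 1.** A *distributed estimator* is any deterministic rule that computes $\hat x_{l,n}$ from the model, the initial estimates, and the samples $y_{j,k}$ with $n_0\le k\le n$ and $j\in\mathcal R_l(k,n)$. It is *robustly bounded* if there are $K<\infty$ and $\rho\in(0,1)$ such that

$$\|\hat x_{l,n}-x_n\|^2\le K\Big(1+\rho^{\,n-n_0}e_0^2+\sum_{k=n_0}^n\rho^{\,n-k}\nu_k\Big)\tag{3}$$

for all $l$, all $n\ge n_0$, all initial states and estimates, and all noise sequences.

The definition places no limit on memory or message size. It therefore includes protocols that relay all raw data.

## 3. Multi-Rate Distributed Bayes Filtering

### 3.1. Standing assumptions

The filters are tuned with process covariances $Q_n$ and initial covariances $P_l^0$.

**Assumption 1.** There are constants $L\ge1$, $0<\underline q\le\bar q$ and $\underline c>0$ such that, for all $l$ and $n$:

1. $f_n$ is a bijection of $\mathbb R^{n_x}$, and $f_n$, $f_n^{-1}$ and $h_{l,n}$ are $L$-Lipschitz.
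2. $\underline qI\preceq Q_n\preceq\bar qI$ and $\underline qI\preceq P_l^0\preceq\bar qI$.
3. $c_{j,l}(n)\ge\underline c$ for $j\in\mathcal N_l(n)$.

The condition on $f_n$ holds for the flow of any globally Lipschitz vector field over one base period. The constant $L$ may be large, and the maps need not be differentiable. The actual noises need not be Gaussian, independent, or matched to the tuning.

### 3.2. Diffusing densities

Let $\Lambda_{l,n}(x)=\exp(-\tfrac12\|y_{l,n}-h_{l,n}(x)\|^2)$. This likelihood equals one when node $l$ does not sample.

> **Algorithm 1: One-step multi-rate density diffusion.**
> Initialize $p^-_{l,n_0}=\varphi(\cdot;m_{l,n_0},P_l^0)$. Each node $l$ repeats the following steps.
>
> *Step 1:* Form the local posterior $\psi_{l,n}\propto\Lambda_{l,n}\,p^-_{l,n}$.
>
> *Step 2:* Exchange posteriors once and fuse them:
> $$p_{l,n}\propto\prod_{j\in\mathcal N_l(n)}\psi_{j,n}^{\,c_{j,l}(n)}.\tag{4}$$
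> Report the mean $\hat x_{l,n}$ and covariance $P_{l,n}$ of $p_{l,n}$.
>
> *Step 3:* Predict $p^-_{l,n+1}(x)=\int\varphi(x;f_n(z),Q_n)\,p_{l,n}(z)\,dz$.

The product in (4) is integrable by Hölder's inequality. Algorithm 1 is the consensus filter of Battistelli and Chisci (2014) with a single round. For linear maps it coincides with the information-mean filter of Abooshahab and Hovd (2026, Algorithm 3).

We measure error and reported uncertainty together by

$$\mathcal E_{l,n}=\int\|z-x_n\|^2\,p_{l,n}(dz)=\|\hat x_{l,n}-x_n\|^2+\operatorname{tr}P_{l,n}.\tag{5}$$

## 4. Nonlinear Estimation Under Collective Detectability

### 4.1. Detectability notion

The condition below says that two trajectories must approach each other unless the samples that reach a node tell them apart.

**Definition 2 (Multi-hop collective detectability).** For two noise-free trajectories $\xi,\xi'$ of (1), let

$$\delta_k=\|\xi_k-\xi'_k\|^2,\qquad o_{j,k}=\|h_{j,k}(\xi_k)-h_{j,k}(\xi'_k)\|^2 .$$

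The network is *collectively detectable* if there are $N\ge1$, $\beta>0$, $\lambda\in(0,1)$ and $b\ge0$ such that, for all such pairs and all $l,n$,

$$\delta_{n+1}\le\lambda\,\delta_{n-N+1}+\frac1\beta\sum_{k=n-N+1}^{n}\ \sum_{j\in\mathcal R_l(k,n)}o_{j,k}+b.\tag{6}$$

**Remark 1.** *(i) Origin.* With one node and $b=0$, (6) is a windowed form of exponential i-IOSS. It is a nonlinear counterpart of the uniform detectability of Anderson and Moore (1981). The slack $b$ matches the additive constant in (3). The condition involves only the model, the graph and the sampling schedule.

*(ii) One hop.* For linear models, the one-hop Gramian condition of Abooshahab and Hovd (2026, Definition 2) with trivial invisible subspace implies (6). Indeed, $\mathcal N_l(k)\subseteq\mathcal R_l(k,n)$ and $\delta_{n+1}\le L^2\delta_n$.

*(iii) Connected graphs.* Suppose $\mathcal R_l(k,n)=\mathcal N$ whenever $n-k\ge T$, as on any fixed strongly connected graph. Then Definition 2 is equivalent to its centralized version, in which the inner sum runs over all of $\mathcal N$. One direction is immediate. For the other, use $\delta_{n+1}\le L^{2T}\delta_{n+1-T}$ and apply the centralized inequality $t$ times, where $L^{2T}\lambda^t<1$. Only samples with $k\le n-T$ appear.

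### 4.2. A sigma-point realization

For $\varepsilon\in(0,1]$, let $g^1,\dots,g^{N_\sigma}$ be the points of the lattice $(\varepsilon/\sqrt{n_x})\mathbb Z^{n_x}$ with norm at most $2$. The cells centred at these points lie in the ball of radius $5/2$. The unit ball has volume at most $(2\pi e/n_x)^{n_x/2}$, so

$$N_\sigma\le(11/\varepsilon)^{n_x}.\tag{7}$$

Each node scales this set by a radius obtained from diffused residuals. The tuning parameters are $\lambda_s\in(0,1)$, $\kappa>0$ and $\varepsilon$.

> **Algorithm 2: One-step multi-rate sigma-point diffusion.**
> Initialize $p^-_{l,n_0}$ as in Algorithm 1 and set $s_{l,n_0}=0$. Let $m_{l,n}$ be the mean of $p^-_{l,n}$. Each node $l$ repeats the following steps.
>
> *Step 1:* Exchange $(p^-_{l,n},y_{l,n},s_{l,n})$ once.
>
> *Step 2:* Set $r_{l,n}=\sqrt{\kappa(n_x+s_{l,n})}$ and $\chi^i=m_{l,n}+r_{l,n}g^i$. Let $p_{l,n}$ give $\chi^i$ the probability
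> $$\omega^i\propto\prod_{j\in\mathcal N_l(n)}\big[\Lambda_{j,n}(\chi^i)\,p^-_{j,n}(\chi^i)\big]^{c_{j,l}(n)}.$$
> Report its mean $\hat x_{l,n}$ and covariance $P_{l,n}$.
>
> *Step 3:* Predict $p^-_{l,n+1}=\sum_i\omega^i\varphi(\cdot;f_n(\chi^i),Q_n)$.
>
> *Step 4:* Set $s_{l,n+1}=\lambda_s\sum_jc_{j,l}(n)s_{j,n}+\theta_{l,n}$, where
> $$\theta_{l,n}=\|m_{l,n+1}-f_n(m_{l,n})\|^2+\sum_jc_{j,l}(n)\Big(\|y_{j,n}-h_{j,n}(m_{l,n})\|^2+\|m_{l,n}-m_{j,n}\|^2\Big).$$

After initialization, a message consists of one sample and $N_\sigma(n_x+1)+1$ further scalars. A node evaluates only its own sensor map and those of its neighbours. The construction combines point-mass filtering (Bucy and Senne, 1971), zooming (Brockett and Liberzon, 2000), and a network version of a norm estimator (Sontag and Wang, 1997).

## 5. Performance Analysis

We call $L,\underline q,\bar q,\underline c,N,\beta,\lambda$ the *model constants*.

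### 5.1. Density diffusion

**Theorem 1.** *Under Assumption 1, the following are equivalent:*

*(a) some distributed estimator is robustly bounded;*

*(b) the network is collectively detectable;*

*(c) Algorithm 1 is robustly bounded.*

*If they hold, Algorithm 1 satisfies*

$$\mathcal E_{l,n}\le K\Big(n_x+b+\rho^{\,n-n_0}e_0^2+\sum_{k=n_0}^n\rho^{\,n-k}\nu_k\Big)\tag{8}$$

*for all $l$, all $n\ge n_0$, all initial states and estimates, and all noise sequences. The constants $K<\infty$ and $\rho\in(0,1)$ depend only on the model constants.*

By Remark 1(iii), on a fixed strongly connected graph, one exchange per tick gives a robust bound whenever a fusion center could give one. The dimension and the number of nodes affect $K$ and $\rho$ only through the model constants.

### 5.2. The sigma-point filter

**Theorem 2.** *Let Assumption 1 hold and let the network be collectively detectable. Choose any $\lambda_s\in(\lambda^{1/N},1)$, then $\kappa$ sufficiently large, and then $\varepsilon$ sufficiently small. Each threshold depends only on the model constants and the preceding choices. Then Algorithm 2 satisfies (8), with $K$ and $\rho$ depending only on the model constants and the tuning.*

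Thus one fixed set of $e^{O(n_x)}$ points serves for all times, initial errors and noise amplitudes.

**Corollary 1.** *Let Assumption 1 hold and let the network be collectively detectable. The following hold for Algorithm 1, and for Algorithm 2 tuned as in Theorem 2.*

*(i) If $\mathsf E e_0^2<\infty$ and $\sup_n\mathsf E\nu_n<\infty$, the errors are exponentially bounded in mean square and $\sup_n\mathsf E\operatorname{tr}P_{l,n}<\infty$.*

*(ii) If the filter is run on $x/\sigma$ and $y/\sigma$, then (8) holds in the original variables with $\sigma^2n_x$ in place of $n_x$ and the same $K,\rho$. If also $b=0$, $\mathsf Ee_0^2<\infty$ and $\sup_n\mathsf E\nu_n=O(\sigma^2)$, the asymptotic mean-square error is $O(\sigma^2)$.*

*(iii) Let the noises be zero-mean Gaussian with covariances $Q_n$ and $I$, independent of each other and of $x_{n_0}$. Let the initial estimates be deterministic and $\mathsf Ee_0^2<\infty$. If $p^{\mathrm c}_n$ is the conditional density of $x_n$ given all samples before tick $n$, then*

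$$\sup_{n>n_0}\mathsf E\,D_{\mathrm{KL}}\big(p_n^{\mathrm c}\,\|\,p^-_{l,n}\big)<\infty .$$

Part (iii) bounds the prediction risk studied by Kayaalp et al. (2022), here for signals on $\mathbb R^{n_x}$ that need not be ergodic.

### 5.3. Limits of the guarantee

**Proposition 1.** *In each of the following cases there is a time-invariant, collectively detectable network, with $b=0$, on which (8) fails for every choice of $K$ and $\rho\in(0,1)$.*

*(i) The filter is the distributed UKF of Abooshahab and Hovd (2026, Algorithm 3) with the arithmetic diffusion mean.*

*(ii) The filter is the same UKF with the information mean.*

*(iii) The filter is Algorithm 1 with (4) replaced by $p_{l,n}\propto(\sum_jc_{j,l}\psi_{j,n}^\alpha)^{1/\alpha}$, for any fixed real $\alpha\ne0$.*

*(iv) The filter is Algorithm 1, and $f_n$ is Lipschitz but not invertible.*

*Assumption 1 holds in (i)–(iii). In (iv), only its requirements on the inverse fail.*

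Case (iii) includes arithmetic density fusion (Li et al., 2021) and harmonic density fusion (Sharma et al., 2024). Section 7 proves the proposition.

## 6. Comparison of the Fusion Rules

Table 1 lists what Assumption 1 and collective detectability guarantee for each filter.

**Table 1.** Messages and guarantees, with one exchange per tick.

| Filter | Message | Bound (8) |
|---|---|---|
| UKF, diffusion mean | mean and information matrix | can fail for linear models |
| UKF, information mean | mean and information matrix | holds for linear models, can fail otherwise |
| Power mean, $\alpha\neq0$ | density | can fail |
| Algorithm 1 | density | holds (Theorem 1) |
| Algorithm 2 | $N_\sigma$ weighted points, sample, scalar | holds when tuned as in Theorem 2 |

The first two filters fail for different reasons. The diffusion mean fails because of its fusion rule. The information mean uses a sound fusion rule, and its failure comes from the unscented Gaussian approximation. Algorithm 2 removes the need for a coherence condition by keeping more points, so it is suited to low-dimensional states.

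## 7. Case Studies

All examples use identity tuning covariances and a common initial estimate. Unless stated otherwise, the true state and all noises are zero. Sections 7.1–7.3 use a scalar state and two nodes, with all weights equal to $1/2$.

### 7.1. An unstable plant with a blind node

Let $f(x)=Ax$ with $A>1$, $h_1=0$ and $h_2(x)=x$. Then (6) holds with $N=1$. So does the one-hop condition of Abooshahab and Hovd (2026).

*Diffusion mean.* Take $A=3$. The nodes share one prior, and node 2 has a deterministic gain $k_n\in(0,1)$. Averaging the estimates multiplies the prior error by $1-k_n/2>1/2$, and prediction multiplies it by $3$. A nonzero initial error therefore grows at least like $(3/2)^n$. With independent Gaussian noises, the mean-square error grows at least like $(9/4)^n$. This proves (i).

*Positive power means.* Write $M_\alpha(s,t)=((s^\alpha+t^\alpha)/2)^{1/\alpha}$. For $\alpha>0$,

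$$2^{-1/\alpha}s\le M_\alpha(s,t)\le s+t.$$

Since $\psi_{1,n}=p_n^-$, the normalized fused density satisfies $p_n\ge2^{-1-1/\alpha}p_n^-$. By induction, $p_n$ dominates $2^{-(1+1/\alpha)(n+1)}$ times the density obtained by prediction alone. That density has variance at least $A^{2n}$. Hence $\mathcal E_{l,n}\to\infty$ when $A^2>2^{1+1/\alpha}$, which proves (iii) for $\alpha>0$.

### 7.2. Spurious attractors of the unscented filter

For $R=4,16,64,\dots$, let $\mathcal I_R=[R/2,3R/2]$. Let $u$ be the continuous function that is zero on $(-\infty,0]$, equals $R/2$ on each $\mathcal I_R$, and is affine on the remaining intervals. Its slopes lie in $[0,3]$. Set

$$f(x)=x/2+u(x),\qquad h_2(x)=u(x)/4.\tag{9}$$

Then $f$ is bi-Lipschitz. Inequality (6) holds with $N=1$, because

$$|f(x)-f(z)|^2\le\tfrac12|x-z|^2+32\,|h_2(x)-h_2(z)|^2 .$$

Define $h_1$ in the same way as $u$, but with $h_1(x)=x-R$ on $\mathcal I_R$. It is $5$-Lipschitz.

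Start the UKF at $R$, with sigma points $m$ and $m\pm\sqrt{3P}$. While $m=R$ and $P\le4/3$, these points lie in $\mathcal I_R$. Node 1 then has zero innovation and node 2 has zero gain. Update and fusion keep the mean at $R$ and do not increase $P$. Prediction keeps the mean at $R$ and gives variance $P/4+1\le4/3$.

The error therefore equals $R$ forever. Since $R$ is arbitrarily large, (ii) follows. The computed information increment at node 1 equals one at every tick, so the Gramian of the computed linearizations does not reveal the failure.

### 7.3. Negative power means

Keep (9), set $h_1=0$, and start at $R\ge16$. Let $\alpha<0$ and $B=4\cdot2^{1/|\alpha|}$. Let $\tau_n$ be the mass of $p_n^-$ outside $\mathcal I_R$. The fused density is proportional to

$$p_n^-\,M_\alpha(1,\Lambda_2/Z_n),\qquad Z_n=\int\Lambda_2\,p_n^- .$$

On $\mathcal I_R$, the likelihood $\Lambda_2$ equals $\Lambda_R=e^{-R^2/128}\le1/2$.

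Suppose $B\tau_n\le\Lambda_R$. Then $Z_n\le\Lambda_R+\tau_n\le2\Lambda_R$. The factor $M_\alpha$ is thus at least $1/2$ on $\mathcal I_R$, and the normalizing constant is at least $1/4$. Since $M_\alpha(1,\cdot)\le2^{1/|\alpha|}$, the fused mass outside $\mathcal I_R$ is at most $B\tau_n\le1/2$. Also $f(\mathcal I_R)=[3R/4,5R/4]$, so a Gaussian tail bound gives

$$\tau_{n+1}\le B\tau_n+2e^{-R^2/32}.$$

Initially $\tau_0\le2e^{-R^2/32}$. For large $R$ we have $2(B+1)^{R+1}e^{-R^2/32}\le\Lambda_R$. Induction then gives $\tau_n\le2(B+1)^ne^{-R^2/32}$ and $B\tau_n\le\Lambda_R$ for all $n\le R$.

At tick $n=R$, at least half of the fused mass remains in $\mathcal I_R$, so $\mathcal E_{l,R}\ge R^2/8$. The right side of (8) is $K(1+\rho^RR^2)$, which stays bounded as $R\to\infty$. This completes (iii).

### 7.4. A folding plant on a ring

Identify $\mathbb R^2$ with $\mathbb C$, and let $f(z)=2z^2/|z|$ with $f(0)=0$. This map is even and $4$-Lipschitz. Place twelve nodes on a ring with weights $1/3$. Every third node carries a different one of the four sensors $\max(\pm\operatorname{Re}z,0)$ and $\max(\pm\operatorname{Im}z,0)$. The other nodes are blind. Then

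$$|x-z|^2\le2\sum_j|h_j(x)-h_j(z)|^2 .$$

Remark 1(iii), which does not use invertibility, gives collective detectability.

Start at zero, and let $p_n^{\mathrm{ol}}$ be the density obtained by prediction alone. It is rotation invariant and has second moment at least $2\cdot4^n$. We claim that $p^-_{l,n}\ge2^{-n}p_n^{\mathrm{ol}}$ at every node. This holds at $n=0$.

Each neighbourhood contains exactly one sensor, whose likelihood equals one on a half-plane $\mathcal H_l$. By Hölder's inequality, $\int\prod_j(\Lambda_jp^-_{j,n})^{c_{j,l}}\le1$. The claim at tick $n$ therefore gives

$$p_{l,n}\ge2^{-n}p_n^{\mathrm{ol}}\,\mathbf 1_{\mathcal H_l}.$$

Both $f$ and $p_n^{\mathrm{ol}}$ are even, so prediction maps $p_n^{\mathrm{ol}}\mathbf 1_{\mathcal H_l}$ to $p_{n+1}^{\mathrm{ol}}/2$. This proves the claim. It follows that $\mathcal E_{l,n}\ge2^n$, which proves (iv). ∎

## 8. Conclusion

Under Assumption 1, multi-hop collective detectability is exactly the condition for robustly bounded distributed estimation. Geometric fusion of Bayes posteriors attains the bound with one exchange per tick, and a suitably tuned finite sigma-point filter does the same. The constants in the proofs are conservative. The theorems do not cover superlinear maps, such as those in the nonlinear benchmark of Abooshahab and Hovd (2026), or estimation modulo an undetectable subspace.

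## Appendix A. Proofs of the Theorems

We abbreviate $c_{j,l}(n)$ to $c_{j,l}$ and put $\eta_n=n_x+b+\nu_n$. Except in the proof of necessity, we assume (6) and take $n_0=0$.

### A.1. Auxiliary lemmas

The first lemma is a network counterpart of the converse Lyapunov theorem for i-IOSS (Allan et al., 2021). Its proof is direct.

**Lemma 1 (storage functions).** *Let $\lambda_0=\lambda^{1/N}$. There are constants $\gamma,\bar w$, depending only on the model constants, and functions $W_{l,n}$ such that $\sqrt{W_{l,n}}$ is a metric,*

$$\|x-z\|^2\le W_{l,n}(x,z)\le\bar w\|x-z\|^2,\tag{A.1}$$

*and*

$$W_{l,n+1}(f_n(x),f_n(z))\le\sum_jc_{j,l}\Big[\lambda_0W_{j,n}(x,z)+2\gamma\|h_{j,n}(x)-h_{j,n}(z)\|^2\Big]+b.\tag{A.2}$$

*Proof.* Invertibility gives unique noise-free trajectories through $x$ and $z$ at tick $n$. Define $\delta_k$ and $o_{j,k}$ from them. Put

$$D_n=\sum_{i=0}^{N-1}\lambda_0^i\,\delta_{n-i},\qquad G_{l,n}=\sum_{k=n-N}^{n-1}(\lambda_0/2)^{n-1-k}\sum_j\pi_{j,l}(k,n-1)\,o_{j,k}.$$

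Let $\gamma^{-1}=\beta\,\underline c^N(\lambda_0/2)^{N-1}$ and $W_{l,n}=D_n+\gamma G_{l,n}$.

This function has the form $\|\Psi(x)-\Psi(z)\|^2$ and is at least $\delta_n$, so its square root is a metric. Since $\sum_j\pi_{j,l}=1$, the Lipschitz bounds give (A.1) with $\bar w=(1+\gamma)NL^{2N+2}$.

The pair $(f_n(x),f_n(z))$ at tick $n+1$ generates the same two trajectories. Separating the last factor $C_n$ in (2) gives

$$G_{l,n+1}\le\sum_jc_{j,l}\big[(\lambda_0/2)G_{j,n}+o_{j,n}\big].$$

Every positive $\pi_{j,l}(k,n)$ in the window of (6) is at least $\underline c^N$. Hence (6) implies $\delta_{n+1}\le\lambda\delta_{n-N+1}+\gamma G_{l,n+1}+b$, and

$$D_{n+1}=\delta_{n+1}+\lambda_0D_n-\lambda\delta_{n-N+1}\le\lambda_0D_n+\gamma G_{l,n+1}+b.$$

Thus $W_{l,n+1}\le\lambda_0D_n+2\gamma G_{l,n+1}+b$. Inserting the bound on $G_{l,n+1}$ proves (A.2). ∎

**Lemma 2 (Gaussian mixtures).** *Let $p=\int\varphi(\cdot;\mu,Q)\,\mathsf M(d\mu)$, where $\mathsf M$ is a probability measure and $\underline qI\preceq Q\preceq\bar qI$. Fix $x^*$ and put $V(x)=\log(p(x^*)/p(x))$.*

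*(i) $V$ is smooth, and $V(x)-\|x-x^*\|^2/(2\underline q)$ is concave.*

*(ii) If $\mathsf M$ is supported within distance $R$ of $x^*$, then $V(x)\ge\|x-x^*\|^2/(4\bar q)-R^2/\underline q$.*

*(iii) If $a>0$ and $V(x)\ge a\|x-x^*\|^2-S$ for all $x$, then*

$$\inf V\ge-\frac{S}{1+2\underline qa},\tag{A.3}$$

$$\frac a2\int\|x-x^*\|^2p(x)\,dx\le S+\frac{n_x}2\log\frac1{\underline qa},\qquad -\log p(x^*)\le S+\frac{n_x}2\log\frac\pi a.\tag{A.4}$$

*Proof.* (i) The function $\log p(x)+\frac12\|x\|^2_{Q^{-1}}$ is the logarithm of an everywhere finite Laplace transform. It is therefore smooth and convex. The claim follows from $Q^{-1}\preceq I/\underline q$.

(ii) Every component satisfies

$$\tfrac12\|x-\mu\|^2_{Q^{-1}}-\tfrac12\|x^*-\mu\|^2_{Q^{-1}}\ge\tfrac14\|x-x^*\|_{Q^{-1}}^2-\|x^*-\mu\|^2_{Q^{-1}}.$$

This bounds $\varphi(x;\mu,Q)/\varphi(x^*;\mu,Q)$ uniformly on the support of $\mathsf M$. Integration gives the claim.

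(iii) The function $V$ is coercive, so it has a minimizer $x^\circ$, at which its gradient vanishes. By (i),

$$0=V(x^*)\le V(x^\circ)+\frac{\|x^\circ-x^*\|^2}{2\underline q}\le V(x^\circ)+\frac{V(x^\circ)+S}{2\underline qa}.$$

This is (A.3).

Next, $p(x)\le p(x^*)e^{S-a\|x-x^*\|^2}$. Integrating gives the second inequality in (A.4). Since $p(x^*)\le(2\pi\underline q)^{-n_x/2}$, the same bound gives

$$\int e^{a\|x-x^*\|^2/2}\,p(x)\,dx\le e^S(\underline qa)^{-n_x/2}.$$

Jensen's inequality now gives the first inequality in (A.4). ∎

### A.2. The one-tick inequality

Fix $\lambda_1\in(\lambda_0,1)$. Below, $K$ may change between occurrences, but it depends only on $\lambda_1$ and the model constants. Fix the true trajectory and the noises. Write $W_{l,n}(x)=W_{l,n}(x,x_n)$ and

$$J_{l,n}(x,z)=\tfrac12\|x-f_n(z)\|^2_{Q_n^{-1}}+\tfrac12\sum_jc_{j,l}\|y_{j,n}-h_{j,n}(z)\|^2 .$$

The triangle inequality and (A.1) give

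$$\sqrt{W_{l,n+1}(x)}\le\sqrt{W_{l,n+1}(f_n(z),f_n(x_n))}+\sqrt{\bar w}\,\big(\|x-f_n(z)\|+\|w_n\|\big).$$

Square this using $(s+t)^2\le\frac{\lambda_1}{\lambda_0}s^2+\frac{\lambda_1}{\lambda_1-\lambda_0}t^2$. Then apply (A.2) and

$$\|h_{j,n}(z)-h_{j,n}(x_n)\|^2\le2\|y_{j,n}-h_{j,n}(z)\|^2+2\nu_n.$$

For a constant $K_1$ and all $x,z$, we obtain

$$W_{l,n+1}(x)\le\lambda_1\sum_jc_{j,l}W_{j,n}(z)+K_1\big(J_{l,n}(x,z)+\nu_n+b\big).\tag{A.5}$$

Set

$$a=\min\Big\{\frac1{2K_1},\frac1{4\bar q\bar w}\Big\},\qquad\rho_1=\lambda_1+\frac{1-\lambda_1}{1+2\underline qa}<1 .$$

For either algorithm, define

$$V_{l,n}(x)=\log\frac{p^-_{l,n}(x_n)}{p^-_{l,n}(x)},\qquad S_{l,n}=\sup_x\big[aW_{l,n}(x)-V_{l,n}(x)\big],\qquad S_n=\max_lS_{l,n}.$$

Taking $x=x_n$ shows that $S_{l,n}\ge0$. Every predicted density is a mixture of the kind in Lemma 2. Part (ii) of that lemma and the choice of $a$ give

$$S_{l,n}\le R^2/\underline q\quad\text{if all component means of }p^-_{l,n}\text{ lie within }R\text{ of }x_n.\tag{A.6}$$

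In particular, $S_0\le e_0^2/\underline q$. By (A.1) and (A.4),

$$\int\|x-x_n\|^2p^-_{l,n}(x)\,dx\le K(S_n+n_x).\tag{A.7}$$

The left side of (A.7) at tick $n+1$ is at least $\int\|f_n(z)-x_{n+1}\|^2p_{l,n}(dz)$. Also $\|z-x_n\|\le L(\|f_n(z)-x_{n+1}\|+\|w_n\|)$. Therefore

$$\mathcal E_{l,n}\le K(S_{n+1}+\eta_n).\tag{A.8}$$

It remains to bound $S_n$.

**Lemma 3.** *Suppose $S_n<\infty$. For Algorithm 1, let $\varpi$ be Lebesgue measure and $H=(4\pi\bar qL^2)^{n_x/2}$. For Algorithm 2, let $\varpi$ be counting measure on the current sigma points of node $l$ and $H=N_\sigma$. Let $\zeta$ be an auxiliary random vector with mean $x_n$ and density at most one with respect to $\varpi$. Then*

$$S_{l,n+1}\le\rho_1S_n+K\big(b+\nu_n+\mathsf E_\zeta\|\zeta-x_n\|^2\big)+\log H.\tag{A.9}$$

*Proof.* Put $U=\sum_jc_{j,l}V_{j,n}$. In both algorithms, $p^-_{l,n+1}$ is proportional to

$$\Theta(x)=\int e^{-U(z)-J_{l,n}(x,z)}\,\varpi(dz).$$

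Hence $V_{l,n+1}(x)=\log\Theta(x_{n+1})-\log\Theta(x)$, and all normalizing constants cancel.

*Upper bound on $\Theta(x)$.* By definition, $V_{j,n}\ge aW_{j,n}-S_n$. By (A.1) and (A.3), also $V_{j,n}\ge-S_n/(1+2\underline qa)$. Combine these inequalities with weights $\lambda_1$ and $1-\lambda_1$, and average over $j$:

$$U(z)\ge a\lambda_1\sum_jc_{j,l}W_{j,n}(z)-\rho_1S_n.$$

Since $aK_1\le1/2$, (A.5) gives

$$U(z)+J_{l,n}(x,z)\ge aW_{l,n+1}(x)-\rho_1S_n-\tfrac12(\nu_n+b)+\tfrac12J_{l,n}(x,z).$$

Moreover, $\int e^{-J_{l,n}(x,z)/2}\varpi(dz)\le H$. For counting measure this follows from $J_{l,n}\ge0$. For Lebesgue measure it follows from $J_{l,n}(x,z)\ge\|f_n^{-1}(x)-z\|^2/(2\bar qL^2)$. Thus

$$\log\Theta(x)\le-aW_{l,n+1}(x)+\rho_1S_n+\tfrac12(\nu_n+b)+\log H.\tag{A.10}$$

*Lower bound on $\Theta(x_{n+1})$.* The density bound on $\zeta$ and Jensen's inequality give

$$\log\Theta(x_{n+1})\ge-\mathsf E_\zeta U(\zeta)-\mathsf E_\zeta J_{l,n}(x_{n+1},\zeta).$$

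We have $U(x_n)=0$ and $\mathsf E_\zeta\zeta=x_n$. The concavity in Lemma 2(i) therefore gives $\mathsf E_\zeta U(\zeta)\le\mathsf E_\zeta\|\zeta-x_n\|^2/(2\underline q)$. The Lipschitz bounds give

$$J_{l,n}(x_{n+1},\zeta)\le(1+1/\underline q)\big(\nu_n+L^2\|\zeta-x_n\|^2\big).$$

Hence $\log\Theta(x_{n+1})\ge-K(\nu_n+\mathsf E_\zeta\|\zeta-x_n\|^2)$. Together with (A.10), this proves (A.9). ∎

### A.3. Proof of Theorem 1

*(b) implies (8) and (c).* Take $\lambda_1=(1+\lambda_0)/2$. Apply Lemma 3 with $\zeta$ Gaussian with mean $x_n$ and covariance $I$. This gives

$$S_{n+1}\le\rho_1S_n+K\eta_n .$$

Iterate from $S_0\le e_0^2/\underline q$ and use (A.8). The result is (8) with $\rho=\rho_1$. By (5), it implies (3).

*(c) implies (a).* By induction on $n$, the density $p_{l,n}$ depends only on the data allowed in Definition 1.

*(a) implies (b).* Let $K,\rho$ be the constants in (3). Fix $l$, $n$ and two noise-free trajectories $\xi,\xi'$. Start the estimator at $n_0=n-N+1$ with all initial estimates equal to $\xi_{n_0}$. Consider two runs.

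In the first, the true trajectory is $\xi$ and all noises vanish. In the second, the true trajectory is $\xi'$. Its measurement noises are $v_{j,k}=h_{j,k}(\xi_k)-h_{j,k}(\xi'_k)$ for $j\in\mathcal R_l(k,n)$, and all other noises vanish.

Node $l$ has the same data at tick $n$ in both runs, so it reports the same estimate. Applying (3) to each run gives

$$\delta_{n+1}\le L^2\delta_n\le2KL^2\Big(2+\rho^{N-1}\delta_{n-N+1}+\sum_{k=n-N+1}^n\ \sum_{j\in\mathcal R_l(k,n)}o_{j,k}\Big).$$

Choosing $N$ with $2KL^2\rho^{N-1}<1$ yields (6). ∎

### A.4. Proof of Theorem 2

Take $\lambda_1=(\lambda_0+\lambda_s)/2$. Put $\bar s_n=\max_ls_{l,n}$, and define $\Gamma_0=e_0^2$ and $\Gamma_{n+1}=\lambda_s\Gamma_n+\eta_n$. The constants $K,K_2,K_3,K_4$ below do not depend on $\kappa$ or $\varepsilon$. The constants $K',K''$ may depend on them.

*The residuals bound the error.* Apply (A.5) with $x=m_{l,n+1}$ and $z=m_{l,n}$. For these arguments, $J_{l,n}\le K\theta_{l,n}$. Also

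$$\sqrt{W_{j,n}(m_{l,n})}\le\sqrt{W_{j,n}(m_{j,n})}+\sqrt{\bar w}\,\|m_{l,n}-m_{j,n}\|.$$

Since $\lambda_1<\lambda_s$, Young's inequality gives a constant $K_2\ge\bar w$ such that

$$W_{l,n+1}(m_{l,n+1})\le\lambda_s\sum_jc_{j,l}W_{j,n}(m_{j,n})+K_2(\theta_{l,n}+\eta_n).$$

Comparison with Step 4 of Algorithm 2 shows, by induction, that

$$\|m_{l,n}-x_n\|^2\le W_{l,n}(m_{l,n})\le K_2(s_{l,n}+\Gamma_n).\tag{A.11}$$

Choose $\kappa\ge2K_2$. There are two cases at each node and tick.

*The true state is outside the radius.* Suppose $\|m_{l,n}-x_n\|>r_{l,n}$. Since $K_2s_{l,n}\le r_{l,n}^2/2$, (A.11) gives $\|m_{l,n}-x_n\|^2\le2K_2\Gamma_n$. Every sigma point is within $3\|m_{l,n}-x_n\|$ of $x_n$. Every component mean $f_n(\chi^i)$ is therefore within $3L\sqrt{2K_2\Gamma_n}+\|w_n\|$ of $x_{n+1}$. By (A.6),

$$S_{l,n+1}\le K(\Gamma_n+\nu_n).$$

*The true state is inside the radius.* Suppose $\|m_{l,n}-x_n\|\le r_{l,n}$. Then $x_n$ lies in a cube of diameter $\varepsilon r_{l,n}$ whose vertices are all sigma points. Write $x_n$ as a convex combination of these vertices, and let $\zeta$ have the corresponding law. Lemma 3 applies with $\|\zeta-x_n\|^2\le\varepsilon^2\kappa(n_x+\bar s_n)$. By (7), $\log H\le n_x\log(11/\varepsilon)$.

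Combining the two cases gives

$$S_{n+1}\le\rho_1S_n+K_3\kappa\varepsilon^2\,\bar s_n+K'(\eta_n+\Gamma_n).\tag{A.12}$$

*The error bounds the residuals.* The Lipschitz bounds give

$$\theta_{l,n}\le K\Big(\|m_{l,n+1}-x_{n+1}\|^2+\max_j\|m_{j,n}-x_n\|^2+\nu_n\Big).$$

By Jensen's inequality, (A.7) bounds the errors of these means. Thus

$$\bar s_{n+1}\le\lambda_s\bar s_n+K_4(S_n+S_{n+1}+\eta_n).\tag{A.13}$$

*Closing the loop.* Put $t=(1-\rho_1)/(4K_4)$ and $Y_n=S_n+t\bar s_n$. Choose $\varepsilon$ so that $4K_3\kappa\varepsilon^2\le t(1-\lambda_s)$. Then (A.12) and (A.13) give

$$\begin{aligned}Y_{n+1}&\le(\rho_1+2tK_4)S_n+(t\lambda_s+2K_3\kappa\varepsilon^2)\bar s_n+K''(\eta_n+\Gamma_n)\\&\le\rho Y_n+K''(\eta_n+\Gamma_n),\end{aligned}$$

where $\rho=(1+\max\{\rho_1,\lambda_s\})/2<1$.

Finally, set $X_n=Y_n+K''\Gamma_n/(\rho-\lambda_s)$. Then

$$X_{n+1}\le\rho X_n+K''\big(1+(\rho-\lambda_s)^{-1}\big)\eta_n,$$

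and $X_0$ is at most a constant times $e_0^2$. Since $S_n\le X_n$, iteration and (A.8) prove (8). ∎

### A.5. Proof of Corollary 1

For (i), take expectations in (8).

For (ii), the rescaled maps are $f_n(\sigma\,\cdot)/\sigma$ and $h_{l,n}(\sigma\,\cdot)/\sigma$. They have the same model constants, with slack $b/\sigma^2$. Apply (8) to them and multiply by $\sigma^2$.

For (iii), both densities are functions of the samples before tick $n$. The expected divergence therefore equals $\mathsf E\log\big(p^{\mathrm c}_n(x_n)/p^-_{l,n}(x_n)\big)$. The density $p_n^{\mathrm c}$ is a Gaussian mixture with covariance $Q_{n-1}$, so it is at most $(2\pi\underline q)^{-n_x/2}$. By (A.4), the expectation is at most $\mathsf ES_n+Kn_x$. The recursions in A.3 and A.4 bound $\mathsf ES_n$ uniformly in $n$. ∎
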